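# Tree Policies With and Without Abstract Actions: Tight Size Bounds in the Three-Peg Towers of Hanoi

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TTree algorithm of Uther and Veloso represents a policy as a decision tree whose leaves call other policies. In this paper we find how many leaves such a tree needs in TTree's first benchmark, the three-peg Towers of Hanoi with $N$ discs, when each node tests whether a disc is on a peg. Let $\Delta$ be the expected number of extra steps allowed, with $2\le\Delta\le5^N/2$, and let $\alpha=\log_23$. With base actions at the leaves, $\Theta(3^N\Delta^{-\alpha}\log\Delta+N)$ leaves are necessary and sufficient. Adding TTree's uniformly random action changes this to $\Theta(3^N\Delta^{-\alpha}+\log(5^N/\Delta))$. With any supplied policies that depend only on the $M$ smallest discs, $\Omega(3^N(\Delta+2^M)^{-\alpha})$ leaves are still needed, and this is tight up to an additive $O(N)$. The condition under which TTree is proved optimal forces $3^N$ leaves, whatever policies are supplied.

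## 1 Introduction

Decision trees are a common way to represent policies for large Markov Decision Processes. A tree treats all the states in a leaf alike, so its size measures how much generalization has been achieved.

Tree policies can be divided by what their leaves hold. In *state abstraction* methods such as Continuous U Tree [1], a leaf holds a base action. TTree [2] adds *temporal abstraction* [3] by letting a leaf hold a whole policy, called an abstract action. Some abstract actions are supplied by the user. TTree generates the rest: one constant policy for each base action, and one uniformly random policy. Uther and Veloso argue that abstract actions permit smaller trees. They regard the Towers of Hanoi as unsuited to state abstraction alone, and they report that the random action helps there even when nothing is supplied. They do not bound either effect.

Later work computes small trees for given problems [4–6]. It finds that a random action [5] or a tolerance for error [6] can shrink them. For the Towers of Hanoi, the optimal policy [7], iterative solutions [7, 8] and compact macro solutions [9] are known. The closest earlier result is due to Alekseyev and Berger [10], who show that uniformly random legal moves solve the puzzle in $\Theta(5^N)$ expected moves. This corresponds to a tree with one leaf. We know of no earlier bounds relating tree size to solution quality in this domain.

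In this paper we give the whole trade-off, up to constant factors, from a single leaf to a full table. We borrow several ideas. Randomness is known to help memoryless policies [11], and an agent can use its environment as memory [12]. One of our lower bounds uses harmonic functions on the Sierpinski gasket [13] and a capacity comparison for non-reversible chains of the kind found in [14].

## 2 Tree Size and Loss

The optimal move in the Towers of Hanoi depends on the position of every disc, so an optimal tree of base actions is essentially a table. This changes once some loss is allowed. A tree of $6N-3$ base actions reaches the goal from every state within three times the worst-case optimal solution length. For the eight discs used in [2], that is 45 leaves for 6561 states.

Table 1 lists some points on the trade-off. The random action helps in two ways. When much loss is allowed, it lets the tree ignore most of the discs. When little is allowed, it lets the tree place two subtrees side by side where a deterministic tree must repeat one beneath the other.

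**Table 1.** The number of leaves needed, up to constant factors

| Allowed loss $\Delta$ | Constant actions only | With the random action |
|---|---|---|
| $2$ | $3^N$ | $3^N$ |
| $2^N/N^{1/\alpha}$ | $N^2$ | $N$ |
| $2^N$ | $N$ | $N$ |
| $5^N/N$ | $N$ | $\log N$ |

## 3 Definitions

The pegs are $0,1,2$, with arithmetic modulo 3. A state is $x=(x_1,\dots,x_N)$, where $x_i$ is the peg of disc $i$ and disc 1 is the smallest. The goal has every disc on peg 0. There are six base actions $a\to b$. Each takes one step, and an illegal action leaves the state unchanged.

Each internal node of a tree tests whether $x_i=p$ for some $i$ and $p$. The states in a leaf therefore form a product set. To *read* a disc is to branch three ways on its peg, using two tests.

Define *targets* by
$$t_N=0,\qquad t_{i-1}=-(t_i+x_i). \tag{1}$$
Disc $i$ is *misplaced* if $x_i\ne t_i$. If it is not misplaced, then $t_{i-1}=t_i$. We use these classical facts [7]:

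- The shortest path from $x$ to the goal is unique. Its length is $d(x)=\sum_{i\text{ misplaced}}2^{i-1}$.
- Its first move takes the smallest misplaced disc $i$ to $t_i$. The peg not involved in this move is $t_0$.
- The puzzle remains connected if moves between one pair of pegs are forbidden.

The *excess* of a walk from $u$ to $v$ is its length plus $d(v)-d(u)$. Excess is additive. An optimal step contributes 0, and any other step contributes 1 or 2. The *loss* of a policy at $x$ is the expected excess of its walk from $x$ to the goal. It is infinite if the goal is missed with positive probability. The *mean loss* is the average over uniform $x$.

The $i$-stack consists of discs $1,\dots,i$. It is *gathered* on $c$ if all those discs are on peg $c$. An *$i$-block* is the set of $3^i$ states with given positions for the larger discs. Its three gathered states are its *corners*, and the shortest paths between them are its *sides*. A side has $2^i$ states and moves disc $n\le i$ exactly $2^{i-n}$ times. Its odd-numbered steps move disc 1.

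A disc larger than $i$ can move only at a corner. Each corner has at most one such move, its *bridge*. An optimal path crosses every $i$-block after the first along a side, while the larger discs follow the optimal path of their own puzzle.

We also need a standard identity [14, 15]. Take a finite irreducible Markov chain $P$ with invariant measure $\lambda$ and *flows* $F(u,v)=\lambda(u)P(u,v)$. Fix a state $a$ and a nonempty set $U$ not containing it. Let $\phi(v)$ be the probability of reaching $a$ before $U$ from $v$, and let $\kappa=\sum_vF(a,v)(1-\phi(v))$. Passages from $a$ to $U$ occur at long-run rate $\kappa/\sum F$. If $U$ is one state, the expected round trip takes $\sum F/\kappa$ steps. For any $f$ equal to 1 at $a$ and 0 on $U$,
$$\kappa=\sum_{u,v}F(u,v)f(u)\bigl(\phi(u)-\phi(v)\bigr)=\tfrac12\sum_{u,v}F(u,v)\bigl(\phi(u)-\phi(v)\bigr)^2. \tag{2}$$
The first equality holds because the sum over $v$ vanishes for $u\notin U\cup\{a\}$. The second follows by taking $f=\phi$, since the flows are balanced.

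## 4 The Trees

We describe three trees, each built from the one before. They are analyzed in Section 5.

### 4.1 The Rotation Tree

In the classical solution, odd discs circle the pegs in one direction and even discs in the other [7, 8]. Procedure 1 applies this known pattern to arbitrary states. For $\sigma\in\{1,-1\}$, write $\sigma_i=(-1)^{i-1}\sigma$.

**Procedure 1** Rotate$(m,\sigma)$

1. Let $i\le m$ be the smallest disc with $x_i\ne x_1$.
2. If $i$ exists and $x_i+\sigma_i\ne x_1$, move disc $i$ to $x_i+\sigma_i$.
3. Otherwise move disc 1 to $x_1+\sigma_1$.

Reading the discs in order until $i$ is found gives a tree with $6m-3$ leaves.

### 4.2 The Lookup Tree

Rotation wastes time when it goes the wrong way around a block. The lookup tree reads the large discs in order to choose the direction.

Fix $3\le k\le N$. For a $k$-block $y$, let $\rho(y)$ be the largest $r\le N-k$ such that discs $k+1,\dots,k+r$ share a peg. Put
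$$m(y)=\max\{3,\;k-\lfloor\rho(y)/3\rfloor\}.$$
The $m(y)$-blocks inside $y$ are called *cells*. The tree finds the cell by reading the discs larger than $k$, and then the remaining discs larger than $m=m(y)$. This determines $t_m$ and the smallest misplaced disc $j>m$. If there is no such disc, put $j=N+1$.

At the corner $t_m$ the tree makes the optimal move. Elsewhere in the cell it acts as follows.

- If $m\ge4$, it uses Rotate$(m,\sigma)$, where $\sigma$ is chosen so that $\sigma_j=t_j-x_j$. If $j=N+1$ it uses $\sigma=1$.
- If $m=3$, the sides form a cycle of 21 states, which it follows the shorter way to the corner $t_m$. The other six states have $(x_1,x_2,x_3)=(c,p,c)$ with $p\ne c$. There it moves disc 1 to $p$.

We call this policy $\pi$.

### 4.3 The Randomized Lookup Tree

The lookup tree repeats a scan of up to $k$ discs in every cell. We now cut these scans short. When a short scan cannot tell whether to cross a bridge, the agent acts randomly. If it then starts to leave, it is routed through a state that lies on no side of its 3-block. Such states can be recognized at the root, so one long scan there serves all the cells. That scan sends the agent back if it should have crossed.

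In detail, let $h(y)$ be the largest $h\le N-k$ such that discs $k+1,\dots,k+h$, viewed as an $h$-disc puzzle, lie on a side. We allow $h=0$. Put $s(y)=4+2h(y)$. A cell is *randomized* if $s(y)<m(y)$. The policy $\pi'$ agrees with $\pi$ except for three rules.

1. In a randomized cell, if the $s$-stack is gathered, use the random action. We call this state a *junction*.
2. In a randomized cell, if discs $3,\dots,s$ are on $c$ and $(x_1,x_2)=(c+\sigma,c-\sigma)$, move disc 1 to $c$.
3. In any cell, call a state with $(x_1,x_2,x_3)=(c,p,c)$ and $p\ne c$ a *query state*. Let $i\ge4$ be the smallest disc beyond these three that is not on $c$. Move disc 2 to the third peg if $i$ exists and
$$x_i+(-1)^{i-1}(c-p)\ne c\quad\text{and}\quad(i\le m\ \text{ or }\ t_{i-1}=c). \tag{3}$$
Otherwise move disc 1 to $p$.

## 5 Proof of the Bounds

### 5.1 Assumptions

Trees use only the tests of Section 3, which are the attributes used in [2]. The tree is consulted at every step and has no memory. Our upper bounds limit the loss at every state, while our lower bounds assume only a limit on the mean loss. The theorems therefore hold for either measure. All implied constants are absolute, and $\alpha=\log_23$.

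**Theorem 1.** *Let $2\le\Delta\le5^N/2$. The smallest tree with constant actions at its leaves and loss at most $\Delta$ has*
$$\Theta\!\left(\frac{3^N\log\Delta}{\Delta^\alpha}+N\right) \tag{4}$$
*leaves. If leaves may also use the uniformly random action, the number is*
$$\Theta\!\left(\frac{3^N}{\Delta^\alpha}+\log\frac{5^N}{\Delta}\right). \tag{5}$$

**Theorem 2.** *Let $1\le M\le N$ and $\Delta\ge0$. Suppose leaves may use any policies, possibly stochastic, that depend only on the $M$ smallest discs. A tree with loss at most $\Delta$ has $\Omega(3^N/(\Delta+2^M)^\alpha)$ leaves. With suitable such policies, $O(N+3^N/(\Delta+2^M)^\alpha)$ leaves suffice.*

The proof has three parts. Lemmas 1 to 4 give the upper bounds. Lemmas 5 and 6 show that a small tree cannot traverse the same side efficiently in both directions. Lemmas 7 and 8 show that each untested disc multiplies the solution time by five, apart from a constant factor per leaf.

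### 5.2 Upper Bounds

**Lemma 1.** *Suppose $i\le m$, the $i$-stack is gathered on $c$, and Rotate$(m,\sigma)$ moves disc 1. Then it follows the side of the $i$-block from $c$ to $c+\sigma_i$. From any state it reaches any given corner of its $m$-block within $3(2^m-1)$ steps.*

The first claim is clear for $i=1$. By induction, the $(i-1)$-stack goes to $c-\sigma_i$. Disc $i$ then moves to $c+\sigma_i$. Now $x_i+\sigma_i=x_1$, so disc 1 moves, and the $(i-1)$-stack goes on to $c-2\sigma_i=c+\sigma_i$. This takes $2^i-1$ steps in all.

Next suppose the $(i-1)$-stack is gathered on $c$ and disc $i$ is elsewhere. Disc $i$ is either on $c-\sigma_i$ or is moved there at once, and the stack then joins it. This takes at most $2^{i-1}$ steps. So the $m$-stack is gathered within $2^m-1$ steps, and at most two sides remain. *q.e.d.*

**Lemma 2.** *The lookup tree has $O(k3^{N-k})$ leaves and loss at most $10\cdot2^k$.*

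At most $3^{N-k-r+1}$ blocks have $\rho(y)=r$. Each contains at most $3^{r/3}$ cells, and each cell has $O(k)$ leaves. Summing over $r$ gives the size.

In each cell, both $\pi$ and the optimal policy move only the $m$-stack until it is on $t_m$, and then make the same move. They therefore visit the same cells with the same entries and exits. The excess in the first cell is at most $3\cdot2^k$. A later cell is entered at a corner $a\ne t_m$. Its excess is zero unless $m\ge4$ and $a+\sigma_m\ne t_m$. In that case $\pi$ follows two sides, the excess is $2^m-1$, and we call the cell *wrong*.

We claim that a cell is not wrong if some disc larger than its $j$ has already moved. After the last such move the $j$-stack was gathered, and $t_j$ has been fixed since then. Disc $j$ is still misplaced, so it has not moved since then either. The optimal path is thus on the side of the $j$-block from $x_j$ to $t_j=x_j+\sigma_j$. By Lemma 1 this is the path of Rotate$(j,\sigma)$, which takes the $m$-stack from $a$ to $a+\sigma_m$. This proves the claim.

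A wrong cell is therefore the last cell, or is left by the first move of disc $j$. So there is at most one for each $j\le N+1$. Those with $j\le k$ have $m<j$ and contribute less than $2^k$ together. If $j>k$, discs $k+1,\dots,j-1$ are not misplaced and so share a peg. Then $\rho\ge j-k-1$, and these cells contribute at most $\sum_{r\ge0}2^{k-\lfloor r/3\rfloor}=6\cdot2^k$. *q.e.d.*

We note that disc $m+1$ is not misplaced in a wrong cell. If it were, the move entering the cell would have moved a disc larger than $j=m+1$, and the claim would apply.

**Lemma 3.** *The policy $\pi'$ has a tree with $O(k+3^{N-k})$ leaves, and its loss is $O(2^k)$.*

*Size.* Read discs 1, 2 and 3 first. If the state is not a query state, find the cell. Then read discs $4,\dots,\min(s,m)$ until one is not on $x_3$. This determines the action, and the number of leaves is of order
$$\sum_y3^{\rho(y)/3}s(y)\le\sum_y\left(3^{2\rho(y)/3}+s(y)^2\right)=O(3^{N-k}).$$
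Here we use that the fraction of blocks with $\rho=r$ is at most $3^{1-r}$, and the fraction with $h=r$ is at most $3(2/3)^r$.

At a query state, read discs $4,\dots,k$ until $i$ is found. If it is not found, read all the other discs, using $3^{N-k}$ leaves. If $i=k+1-u$ is found, then $i>m$ exactly when $\rho\ge3u$. When $3u>N-k$, this is impossible and (3) is already decided. Otherwise test whether $\rho\ge3u$, using $O(u)$ leaves. If it is, read all the other discs, using $3^{N-k-2u}$ leaves. The total is $O(k+(N-k)^2+3^{N-k})$, as required.

*Behavior at a junction.* Let $x$ be a non-goal junction on peg $c$. Write $e=c+\sigma$ and $p=c-\sigma$. The random action crosses the bridge, if there is one, with probability $1/6$. If it moves disc 1 to $p$, that move is undone at once. With probability $1/6$ it moves disc 1 to $e$, and the three smallest discs then pass through
$$(e,c,c),\quad(e,p,c),\quad(c,p,c).$$

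At this query state, (3) holds exactly when $\pi$ crosses the bridge at $x$. For $i\le m$ this is the rotation rule. For $i>m$, $\pi$ crosses exactly when $t_m=c$, which by (1) is equivalent to $t_{i-1}=c$. In that case $i=j$ and $x_i+\sigma_i=t_i\ne c$, so the first part of (3) also holds.

If (3) fails or $i$ does not exist, the agent reaches $(p,p,c)$, where $\pi$ would be three steps after $x$. We say it *departs*. If (3) holds, it returns to $x$ through
$$(c,e,c),\quad(e,e,c),\quad(p,e,c),\quad(p,c,c).$$
Here (3) fails at $(c,e,c)$ because the sign is reversed. Thus each attempt takes at most eight steps, and the agent can depart only if $\pi$ would.

*Following the path of $\pi$.* From any query state, $\pi'$ reaches one of the two middle states of a side of its 3-block within two steps. In a randomized cell these states come after the state where rule 2 applies. So from any start, $\pi'$ gathers the 3-stack in $O(1)$ steps.

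From such a state, the path of $\pi$ meets no query state. It meets rule 2 only two steps after a junction. Hence $\pi'$ can leave this path only through an attempt at a junction.

Call a bridge *idle* if $\pi$ crosses it from neither end. Divide the rest of the episode into *runs*, each ending when the agent crosses an idle bridge or reaches the goal. Within a run, $\pi'$ follows the path of $\pi$ with an expected delay of $O(1)$ at each junction. Indeed, an attempt makes progress with probability $1/6$. An unwanted crossing of a non-idle bridge is reversed in $O(1)$ expected steps, because $\pi$ crosses from the other end.

*The number of runs.* Rotation crosses a bridge inside a cell from exactly one end. So a junction with an idle bridge is a corner of its cell. After the first cell, the path meets only entry corners, exit corners and the third corners of wrong cells.

In a wrong cell, disc $m+1$ is on $t_m$. At the far end of the third corner's bridge, that disc is misplaced and the $m$-stack is on its target. The cell there is an $m'$-block with $m'\le m$, since either $m=k$ or the $k$-block is unchanged. So $\pi$ crosses from that end.

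The path thus has at most two junctions with idle bridges, both in the first cell. The agent departs from each before crossing with probability $1/2$. The expected number of runs is at most four.

*The number of junctions.* By the proof of Lemma 2, the path spends $O(2^k)$ steps in each $k$-block $y$ it visits. Junctions occur at most two in a row, separated by whole sides of $s$-blocks. So there are $O(2^{k-s(y)})$ of them in $y$.

The blocks $y_0,y_1,\dots$ on the path form an optimal path for the large discs. If $u\ge2^r$, a disc larger than $k+r$ has moved by the time $y_u$ is entered. From then on, discs $k+1,\dots,k+r$ stay on sides. Hence $h(y_u)\ge\lfloor\log_2u\rfloor$ for $u\ge1$, and $\sum_u2^{-s(y_u)}=O(1)$.

The path therefore has $O(2^k)$ junctions. With Lemma 2, each run has expected excess $O(2^k)$. *q.e.d.*

**Lemma 4.** *For $2\le\ell\le N$, take the tree for Rotate$(\ell,1)$ and use the random action in the three leaves where the $\ell$-stack is gathered. This tree reaches the goal in $O(2^\ell5^{N-\ell})$ expected steps.*

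Put $n=N-\ell$. The $\ell$-stack is gathered within $2^\ell$ steps. From a corner, a backward move of disc 1 is undone at once. So the agent next either crosses the bridge or advances the stack by $\sigma_\ell$, with equal probability and in $O(2^\ell)$ expected steps. Where there is no bridge, count one fixed illegal action as a self-loop.

Treating the stack as a single disc gives an irreducible, doubly stochastic chain on the $(n+1)$-disc puzzle. With $\lambda=1$, every edge carries flow $1/2$ in at least one direction. By (2) and Dirichlet's principle, $\kappa\ge1/(4R)$. Here $R$ is the effective resistance between start and goal when each edge is a unit resistor.

The resistance between corners of the $i$-disc puzzle is $(5/3)^i-1$ [10]. The optimal path consists of at most one edge and one side of an $i$-block for each $i\le n$. Resistance obeys the triangle inequality and does not increase when edges are added, so $R=O((5/3)^n)$. The round trip takes $3^{n+1}/\kappa=O(5^n)$ steps of the chain. *q.e.d.*

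### 5.3 Lower Bounds for Small Loss

**Lemma 5.** *Let $1\le i\le k<N$, and suppose disc $k$ is not misplaced in $x$. Let $Z$ be a $k$-block, other than the first, on the optimal path from $x$. If a walk from $x$ to the goal omits $B$ of that path's moves of disc $i$ in $Z$, its excess is at least $2^{i-1}B$.*

Erasing loops shortens the walk and adds no moves, so assume it has none. Let $D$ be the number of moves of discs larger than $k$ on the optimal path. Then $d(x)<2^kD+2^{k-1}$.

In our walk, every move of a large disc is followed by a transfer of the $k$-stack to another peg. Otherwise the next large move would undo it. The last large move is no exception, since it leaves the stack off peg 0. A walk with more than $D$ large moves therefore has excess above $2^{k-1}$. This suffices, as $B\le2^{k-i}$.

A walk with exactly $D$ large moves has the same entries and exits as the optimal path, by uniqueness. It remains to bound its excess in $Z$. We show by induction on $n\ge i$ that a loop-free path between corners of an $n$-block, staying in the block and omitting $B$ of the side's moves of disc $i$, has length at least $2^n-1+2^{i-1}B$.

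Such a path moves disc $n$ once or twice. If twice, it crosses all three sub-blocks between distinct corners. Its length is then at least $2^n-1+2^{n-1}$, and $B\le2^{n-i}$. If once, then either $n=i$ and $B=0$, or the hypothesis applies to its two halves. *q.e.d.*

**Lemma 6.** *Let $1\le k\le N-3$, and let a tree with $L$ leaves have mean loss below $2^k/1296$.*

*(a) If its abstract actions depend only on discs $1,\dots,k+2$, then $L>3^{N-k-2}/4$.*

*(b) If they are all constant, then $L>k3^{N-k-2}/8$.*

Write a state as $(z,w)$, where $z$ gives the positions of discs $1,\dots,k+2$ and $w\in W$ gives the rest. By (1), $t(w)=t_{k+2}$ is a signed sum of all the coordinates of $w$. Call $w$ *active* if $t(w)\in\{0,1\}$. Two thirds of $W$ is active.

Let $\Sigma$ be the set of $2^k$ values of $z$ that have $(x_{k+1},x_{k+2})=(2,0)$ and lie on the side between corners 1 and 2 of their $k$-block. For active $w$, define the *test states* by
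$$(x_k,x_{k+1},x_{k+2})=\begin{cases}(1,0,0)&\text{if }t(w)=1,\\(2,2,1)&\text{if }t(w)=0.\end{cases}$$
They make up $1/27$ of the states with that $w$, and disc $k$ is not misplaced in them. In its second $k$-block, the optimal path from a test state follows $\Sigma$. It goes from 1 to 2 if $t(w)=1$, and from 2 to 1 if $t(w)=0$. So Lemma 5 applies to $\Sigma$.

Call a leaf *wide* if it admits at least three values of $w$, and *narrow* otherwise. A wide leaf allows three values in one coordinate of $w$, or two values in each of two coordinates. Either way, each value of $t$ is taken by at least a quarter of its $w$. For fixed $z$, the leaves partition $W$.

*(a)* Suppose $L\le|W|/4$. For $z\in\Sigma$ and active $w$, call $(z,w)$ *bad* if the optimal action there has probability at most $1/2$.

Fix $z$ and a leaf. The distribution over actions does not depend on $w$. The optimal action depends only on $t(w)$, because $z$ is not gathered, and it changes with $t(w)$, because $t_0$ does. So at least a quarter of the $w$ in a wide leaf are bad. Narrow leaves cover at most half of $W$. The average over $w$ of the number of bad states is thus at least $2^k/8$.

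Start at a test state. With probability at least $1/2$, a given bad state is either never visited or has a non-optimal action taken at its first visit. The number of states of the second kind is at most the excess. The moves of disc 1 pair up the states of $\Sigma$, so by Lemma 5 the number of the first kind is at most twice the excess. The loss is therefore at least a sixth of the number of bad states. The mean loss is at least $2^k/(8\cdot6\cdot27)=2^k/1296$, a contradiction.

*(b)* The loss is finite, so away from the goal the policy never acts illegally and never reverses its last move. An action cannot legally be repeated at once. Hence, if the policy traverses an edge of $\Sigma$, its ends lie in different leaves.

Say disc $i\le k$ is *resolved* at $w$ if some edge of $\Sigma$ moving disc $i$ has its ends in two different narrow leaves. The lowest common ancestor of those leaves tests disc $i$. A set of $q$ leaves has at most $q$ distinct pairwise lowest common ancestors. So the number of discs resolved at $w$ is at most the number of narrow leaves admitting $w$. Summed over $w$, this is at most $2L$.

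Suppose $L\le k|W|/8$. Then some disc $i$ is resolved on at most a quarter of $W$. Fix an edge $\{z,z'\}$ of $\Sigma$ that moves this disc. Call it *blocked* at an active $w$ if the policy does not traverse it in the direction needed by the test states. Let $\beta$ be the fraction of $W$ where this happens.

If a leaf's action at $z$ traverses the edge, the direction from $z'$ to $z$ is unavailable. If it does not, the other direction is unavailable. So the fraction of $w$ for which $(z,w)$ lies in a wide leaf is at most $4\beta$, and likewise for $z'$. The fraction of $w$ that are active and have both ends in one leaf is at most $\beta$. These cases cover every active $w$ at which $i$ is unresolved, so $9\beta\ge2/3-1/4$.

There are $2^{k-i}$ such edges. By Lemma 5, the mean loss is at least
$$\frac1{27}\cdot2^{k-i}\cdot\frac5{108}\cdot2^{i-1}>\frac{2^k}{1296},$$
again a contradiction. *q.e.d.*

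### 5.4 Lower Bounds from Untested Discs

Here the tree uses only constant actions and the uniformly random action, and we let it continue past the goal. An *$i$-crossing* starts with the $i$-stack gathered and ends when that stack is first gathered on another peg. Let $\mu_i$ be the least expected duration of an $i$-crossing, over all starting states. An $(i+1)$-crossing is a sequence of at least two $i$-crossings, so $\mu_{i+1}\ge\mu_i\ge1$.

**Lemma 7.** *If $\ell\ge1$ and the tree never tests discs $\ell+1,\dots,\ell+r$, then $\mu_{\ell+r}\ge5^r\mu_\ell/1500$.*

This is immediate for $r\le4$, so let $r=n+3$ with $n\ge2$. Consider an $(\ell+r)$-crossing with finite expected duration. Condition on the state just after disc $\ell+r$ first moves. An $(\ell+r-1)$-crossing starts there and is contained in the longer crossing. No disc larger than $\ell+r$ moves during it, so the policy is a fixed function of the $\ell$ smallest discs. We analyze that function.

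This crossing begins with at least three $(\ell+n)$-crossings. We show that the first three contain, in expectation, at least $5^n/12=5^r/1500$ crossings of the $\ell$-stack. Each of those has conditional expected duration at least $\mu_\ell$, which gives the lemma.

*The reduced chain.* The successive pegs of the $\ell$-stack form a Markov chain $Q$ with zero diagonal. Every reachable peg is reachable within two steps, so crossings from all such pegs end almost surely. The chain has one recurrent class $C$, of two or three pegs, with stationary distribution $\nu$. A peg outside $C$ can occur only at the start.

When the stack is gathered on a peg of $C$, the action is either random or a constant move of disc 1. At least two pegs of $C$ use the random action. Otherwise the untested discs could only make and undo one move, and the crossing would never end.

Consider the chain on pairs $(c,w)$, where $c\in C$ and $w$ gives the positions of discs $\ell+1,\dots,\ell+n$. A step is a bridge move or a completed $\ell$-crossing. The random action chooses both directions of a bridge equally often. So the probability $b_c<1$ of a bridge move does not depend on $w$, provided we add a self-loop when all of $w$ is on $c$. The chain is irreducible because moves between two pairs of pegs are available.

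The measure $\lambda(c,w)=\nu_c/(1-b_c)$ is invariant, and its bridge flows are symmetric. For each $w$, the other flows are $\nu_cQ_{cc'}$. These are balanced and sum to 1.

*The rate of crossings.* Fix $a\in C$, and let $\kappa_a$ be the quantity in (2) for the corner $a$ and the other corners. We define a function $f$ on the $(n+1)$-disc puzzle by the rule of [13]. Give corner $a$ the value 1 and the other corners 0. If a block has corner values $f_0,f_1,f_2$, give both ends of its central bridge with the stack on $c$ the value $(f_c+2f_{c+1}+2f_{c+2})/5$. Repeat in its three sub-blocks.

Each subdivision multiplies the sum of squared differences between corners by $3/5$. So if $\delta_w$ is the range of $f(\cdot,w)$, then $\sum_w\delta_w^2\le2(3/5)^n$.

Use this $f$ in (2). The bridge terms cancel in pairs. For each $w$, balance lets us subtract the minimum of $f(\cdot,w)$ from $f$ in the remaining terms. The Cauchy–Schwarz inequality gives
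$$\kappa_a\le\Bigl(\sum_w\delta_w^2\Bigr)^{1/2}(2\kappa_a)^{1/2},\qquad\text{so}\qquad\kappa_a\le4(3/5)^n.$$

Let $Q'$ be the chain of successive pegs of the $(\ell+n)$-stack, with stationary distribution $\nu'$ on $C$. Let $E_c$ be the expected number of $\ell$-crossings in an $(\ell+n)$-crossing from $c$. The total flow of $\ell$-crossings is $3^n$, so comparing long-run rates gives
$$\sum_c\nu'_cE_c=\frac{3^n}{\sum_a\kappa_a}\ge\frac{5^n}{12}.$$

*The first three crossings.* Let the starting peg be $a$. Take $c\ne a$ in $C$, and let $b$ be the third peg. If $b$ is unreachable, the next peg is $c$. Otherwise, since $Q'$ has zero diagonal, $c$ is one of the next two pegs with probability
$$Q'_{ac}+(1-Q'_{ac})Q'_{bc}\ge\max(Q'_{ac},Q'_{bc})\ge\nu'_c.$$
So each $c\in C$ starts one of the first three crossings with probability at least $\nu'_c$. Their expected total is at least $\sum_c\nu'_cE_c$. *q.e.d.*

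**Lemma 8.** *Let $N\ge2$. From a uniform start, a tree with $L$ leaves using constant and uniformly random actions takes at least $\frac23\cdot5^{N-1}/7500^L$ expected steps to reach the goal. If all its actions are constant and its mean loss is finite, then $L\ge N$.*

The tree tests at most $L-1$ discs. Among discs $2,\dots,N-1$, at least $N-1-L$ are untested, and they form at most $L$ intervals. Lemma 7 gives $\mu_{N-1}\ge5^{N-1-L}/1500^L$. With probability $2/3$, disc $N$ starts off peg 0, and the episode must then include an $(N-1)$-crossing.

For the second claim, each disc $i\ge2$ is moved from some state. The result is not the goal and needs a different action, so disc $i$ is tested. *q.e.d.*

### 5.5 Combining the Bounds

For the upper bounds of Theorem 1, take the largest $k\le N$ for which the loss bound of Lemma 2, or of Lemma 3, is at most $\Delta$. If no $k\ge3$ qualifies, $\Delta$ is bounded and a full table suffices. Lemma 2 gives (4). Lemma 3 gives $O(N+3^N/\Delta^\alpha)$, which is (5) when $\Delta=O(2^N)$. For larger $\Delta$, use Lemma 4 with $\ell=O(\log(5^N/\Delta))$.

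For the lower bounds, Lemma 8 gives the second term of (4). It also gives $\Delta+2^N\ge\frac23\cdot5^{N-1}/7500^L$. Together with $L\ge1$, this gives the second term of (5).

For the first terms, take the least $k$ with $2^k>1296\Delta$. If $k\le N-3$, apply Lemma 6. Otherwise $3^N/\Delta^\alpha=O(1)$ and the second terms dominate. This proves Theorem 1. *q.e.d.*

The lower bound of Theorem 2 follows in the same way from Lemma 6(a), taking the least $k\ge M$ with $2^k>1296\Delta$. For $\Delta\ge2^M$, the upper bound is the one just obtained from Lemma 3.

For $\Delta<2^M$, supply one policy for each base action $a\to b$. It moves the $M$-stack optimally to the third peg, and performs $a\to b$ when the stack is there. A tree that reads the other $N-M$ discs can select the policy for their next optimal move, or the one for $1\to2$ if they are all on peg 0. This tree is optimal and has $3^{N-M}$ leaves. *q.e.d.*

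### 5.6 Splitting Until Convergence

We now use a discount $\gamma\in(0,1)$, a positive reward for entering the goal, no other reward, and an absorbing goal. In [2], $\tilde T(x,\bar a)$ is the expected return from following the abstract action $\bar a$ until the leaf of $x$ is left, and then receiving the value $\bar V$ of the leaf entered. The value $\bar V$ of a leaf is the largest average of $\tilde T(\cdot,\bar a)$ over it. TTree is proved optimal when the following condition holds.

**Theorem 3.** *Let the abstract actions include the six constant ones. If $\tilde T(\cdot,\bar a)$ is constant on every leaf for every $\bar a$, then the tree has $3^N$ leaves.*

We first recover $\bar V=V^*$, as in [2]. Following the best abstract action in each leaf earns exactly $\bar V$, so $\bar V\le V^*$. For a base action $a$, the gap $g_a=\bar V-\tilde T(\cdot,a)$ is nonnegative and constant on each leaf. If $a$ takes $x$ to $x'$, then
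$$R(x,a)+\gamma\bar V(x')-\bar V(x)=\begin{cases}-(1-\gamma)g_a&\text{if }x'\text{ is in the leaf of }x,\\-g_a&\text{otherwise.}\end{cases}$$
This is never positive, so $\bar V\ge V^*$.

It follows that $a$ is optimal at $x$ exactly when $g_a=0$. All states in a leaf thus have the same optimal actions. The goal is alone in its leaf, since only there is every action optimal. Any other leaf with two states contains two that differ in a single disc. By (1) they have different values of $t_0$, and so different optimal actions. *q.e.d.*

## 6 Discussion

Theorem 2 shows what supplied actions are worth in this domain. Up to constant factors and an additive $O(N)$, the best policies for $M$ discs save as many leaves as allowing $2^M$ extra steps. The experiments of [2] supply policies with $M=N-1$. The poor performance of Continuous U Tree there is not explained by a lack of small successful trees, since the rotation tree lies in its representation.

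Theorem 3 shows that TTree's convergence guarantee cannot benefit from these savings. With $M=N-1$, the policies of Section 5.5 give an optimal tree with three leaves, yet the guarantee applies only to the full table.

Our results concern which trees exist. We do not show that either algorithm would learn them. The constants are loose, so the lower bounds of Theorems 1 and 2 say little at $N=8$. Those lower bounds also concern undiscounted solution length. The upper bounds carry over to discounting, since loss $\Delta$ gives value at least $\gamma^\Delta V^*$ by Jensen's inequality. Finally, Lemma 7 uses the symmetry of the random action. We leave open whether biased random actions can improve the base 5.

## 7 Conclusion

We have determined, up to constant factors, the trade-off between tree size and expected solution length in the three-peg Towers of Hanoi, with and without TTree's random action. For additive loss $\Delta$ up to $2^N$, the smallest tree shrinks roughly as $\Delta^{-\log_23}$, and the random action can reduce its size from quadratic to linear. We have also bounded what supplied policies for the small discs can add, and shown that TTree's optimality condition forces a full table in this domain.
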